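# Global Gradient Dominance and the Exact Exponential Rate of the Bellman Error Gradient Flow in Continuous-time LQR

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how fast the gradient flow of the continuous-time Bellman error, introduced by Gießler, Malan and Hohmann, solves a stabilizable and detectable Linear Quadratic Regulator (LQR) problem. We prove that the Bellman error satisfies a Polyak–Łojasiewicz inequality on the whole set of stabilizing gains, which the LQR cost in general does not. The constant is explicit. Its dependence on the state dimension and on the conditioning of the optimal closed loop has optimal order in the worst case. We then show that the flow is exponentially stable, uniformly over all stabilizing initial gains, and we identify the best uniform rate exactly: it is set by the growth of the Bellman error at large gains. The flow is also input-to-state stable under bounded additive gradient errors of any size.

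## I. Introduction

The Linear Quadratic Regulator (LQR) is the standard test case for methods that optimize a feedback gain directly. Its solution is known, but the optimization is nonconvex and takes place on the open, unbounded set of stabilizing gains. A useful convergence guarantee should therefore cover initial gains that are very large or barely stabilizing.

Motivated by Reinforcement Learning, Gießler, Malan and Hohmann [1] replaced the LQR cost by a Bellman error. This error measures how far the value matrix of a gain is from solving the Riccati equation. Their Theorems 1 and 2 state that the optimal gain is the only stationary point among the stabilizing gains, and that the gradient flow converges to it. No rate is proved there, although linear convergence is observed in simulations.

*Literature review.* Gradient methods for the LQR go back to [2], and their global convergence in discrete time was shown in [3]. In continuous time, the LQR cost satisfies a Polyak–Łojasiewicz (PL) inequality, also called gradient dominance, on each sublevel set [4]–[6]. The resulting rates depend on the initial gain.

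Cui, Jiang and Sontag [7] proved a saturated PL inequality on the whole stabilizing set. They obtained input-to-state stability (ISS) of the gradient, natural gradient and Newton flows for sufficiently small disturbances. They also showed that the cost does not satisfy a global PL inequality, already for a scalar plant, because its gradient stays bounded at high gain. Weaker inequalities and their consequences are developed in [8], [9]. For a simplified LQR problem, overparametrization gives almost global exponential convergence [10]. To our knowledge, no global rate or robustness bound has been proved for the flow of [1].

*Contributions.* We assume only stabilizability and detectability. Let $n$ be the state dimension and $\rho$ the smallest eigenvalue of the input weight. Let $\kappa$ be the least condition number of a Lyapunov matrix of the optimal closed loop, defined in (7).

1. The Bellman error $e_K$ satisfies, for every stabilizing $K$,
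$$\|\nabla_K e_K\|_F^2\ge \frac{4\rho}{(2n+3)^2\kappa}\,e_K .$$
Single-input examples with $n$ any multiple of $8$ show that the order $1/(n^2\kappa)$ cannot be improved.
2. For every stabilizing $K_0$, the flow $\dot K=-\beta\nabla_Ke_K$ satisfies $\|K(t)-K^*\|_F\le C\mathrm e^{-\lambda t}\|K_0-K^*\|_F$. The constant $C$ depends on the problem data but not on $K_0$, and we do not compute it. The best possible rate is exactly
$$\lambda=2\beta\liminf_{\|K\|_F\to\infty} e_K/\|K-K^*\|_F^2,$$
where $K$ ranges over stabilizing gains. It obeys the dimension-free bound $\lambda\ge2\beta\rho/(1+\sqrt\kappa)^2$, which is tight within a factor of two in the worst case.
3. Under bounded additive gradient errors of any size, the gain remains stabilizing. The same estimate holds with an added term proportional to the error bound.

*Paper Organization.* Notation and preliminaries complete this section. Section II establishes the analytic properties of the Bellman error. Section III proves the main theorems, and Section IV gives the examples that show sharpness. Section V concludes.

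*Notation.* We write $\langle X,Z\rangle=\operatorname{tr}(X^\top Z)$, and $\|\cdot\|_F$ and $\|\cdot\|_2$ for the Frobenius and spectral norms. For $Y\succ0$, let $\|X\|_Y^2=\operatorname{tr}(XYX^\top)$. The imaginary unit is $\mathrm i$, and $X^{\mathsf H}$ is the conjugate transpose. For a transfer matrix, $\|\Phi\|_\infty=\sup_{\omega\in\mathbb R}\|\Phi(\mathrm i\omega)\|_2$.

### A. Preliminaries

*1) Mathematical Preliminaries.* We use the following standard facts on semialgebraic sets and functions [11], [12, Sec. 4].

- Sets and functions defined from semialgebraic ones by first-order formulas, for instance by maximization, are semialgebraic.
- A semialgebraic family of nonempty sets has a semialgebraic selection.
- A semialgebraic scalar or matrix function $\gamma$ on $(0,\infty)$ is $C^1$ outside a finite set. As $v\to\infty$, it either vanishes eventually or satisfies
$$\gamma(v)=v^p(H+o(1)),\qquad v\gamma'(v)=v^p(pH+o(1)) \tag{1}$$
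for some $p\in\mathbb Q$ and $H\ne0$. The same holds as $v\to0$.

*2) Linear Time-Invariant Systems.* Let $\Gamma=(\mathrm i\omega I-A)^{-1}B$, where $\omega\in\mathbb R$ and $\mathrm i\omega$ is not an eigenvalue of $A$. Since $A\Gamma=\mathrm i\omega\Gamma-B$, every real symmetric $X$ satisfies
$$\Gamma^{\mathsf H}(A^\top X+XA)\Gamma=-B^\top X\Gamma-(B^\top X\Gamma)^{\mathsf H}. \tag{2}$$

Let $\Phi$ be a square, strictly proper transfer matrix with a Hurwitz stable realization of order $n$. Its Hankel operator maps $L^2$ inputs on $t<0$ to outputs on $t>0$. It has rank at most $n$, and its singular values $\sigma_1\ge\dots\ge\sigma_n$ satisfy $\|\Phi\|_\infty\le2\sum_j\sigma_j$ [13], [14].

For $c\in\mathbb R$, the multiplier $\Phi(\mathrm i\omega)^{\mathsf H}-cI$ is anticausal, so adding it to $\Phi$ does not change the map from past to future. Thus $\sigma_1$ is at most the supremum norm of the sum, and
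$$\|\Phi\|_\infty\le2n\sup_{\omega\in\mathbb R}\|\Phi(\mathrm i\omega)+\Phi(\mathrm i\omega)^{\mathsf H}-cI\|_2. \tag{3}$$

*3) Linear Quadratic Regulator.* Consider $\dot x=Ax+Bu$ with $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times m}$. The cost is $\int_0^\infty (x^\top Qx+u^\top Ru)\,dt$ with $Q\succeq0$ and $R\succ0$. If $(A,B)$ is stabilizable and $(A,\sqrt Q)$ is detectable, the Riccati equation
$$A^\top P+PA-PBR^{-1}B^\top P+Q=0 \tag{4}$$
has a unique solution $P^*\succeq0$, and the optimal gain $K^*=R^{-1}B^\top P^*$ is stabilizing [14].

Let $A_K=A-BK$, and let $\mathcal K$ be the set of gains for which $A_K$ is Hurwitz. The value matrix $P_K$ of $K\in\mathcal K$ solves
$$A_K^\top P_K+P_KA_K+Q+K^\top RK=0. \tag{5}$$
Kleinman's policy iteration [15] replaces $K$ by $R^{-1}B^\top P_K$.

## II. Problem Formulation and Analytic Properties

In this section, we express the Bellman error relative to the optimal closed loop and derive the estimates needed later. The following assumption holds throughout Sections II and III.

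**Assumption 1.** The weights satisfy $Q\succeq0$ and $R\succ0$, the pair $(A,B)$ is stabilizable, and $(A,\sqrt Q)$ is detectable.

**Definition 1** (Bellman error [1]). For $K\in\mathcal K$, let
$$e_K=-\operatorname{tr}\big(A^\top P_K+P_KA-P_KBR^{-1}B^\top P_K+Q\big).$$

Completing the square in (5), as in [1, Lemma 3], gives
$$e_K=\|E\|_F^2,\qquad E=R^{1/2}(K-R^{-1}B^\top P_K). \tag{6}$$
The set $\mathcal K$ is open and semialgebraic, and $e_K$ is a rational function without poles on $\mathcal K$.

Put $F=A-BK^*$, $\bar B=BR^{-1/2}$ and $\rho=\lambda_{\min}(R)$. Let $\kappa\ge1$ be the smallest number for which some symmetric $Y$ satisfies
$$I\preceq Y\preceq\kappa I,\qquad FY+YF^\top\preceq0, \tag{7}$$
and fix such a $Y$. It exists because $F$ is Hurwitz. We have $\|X\|_F\le\|X\|_Y\le\sqrt\kappa\|X\|_F$, and $\kappa=1$ exactly when $F+F^\top\preceq0$.

### A. Analytic Properties of the Bellman Error

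For any gain $K$ and any symmetric $D$, set
$$\Delta=R^{1/2}(K-K^*),\quad L=\bar B^\top D,\quad E=\Delta-L,\quad \tilde A=F-\bar BL .$$
Since $A_K=F-\bar B\Delta$, expansion shows that the following three equations are equivalent:
$$A_K^\top D+DA_K+\Delta^\top\Delta=0, \tag{8a}$$
$$F^\top D+DF=L^\top L-E^\top E, \tag{8b}$$
$$\tilde A^\top D+D\tilde A+L^\top L+E^\top E=0. \tag{8c}$$

The first lemma is classical. It combines Kleinman's stability argument [15] with the description of stabilizing gains by a Riccati equation containing a free matrix, cf. [16].

**Lemma 1.** *A gain $K$ belongs to $\mathcal K$ if and only if (8) has a solution $D\succeq0$. In that case $D=P_K-P^*$, the matrix $E$ agrees with (6), and $\tilde A$ is Hurwitz.*

*Proof.* By (4), $A_K^\top P^*+P^*A_K+Q+K^\top RK=\Delta^\top\Delta$. For $K\in\mathcal K$, subtracting this from (5) shows that $P_K-P^*$ is the unique solution of (8a). It is positive semidefinite because $A_K$ is Hurwitz, and substitution gives (6).

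Conversely, let $D\succeq0$ solve (8). Suppose $A_Kv=sv$ with $v\neq0$ and $\operatorname{Re}s\ge0$. Then (8a) gives $2\operatorname{Re}(s)\,v^{\mathsf H}Dv+\|\Delta v\|_2^2=0$. Hence $\Delta v=0$ and $Fv=sv$, a contradiction. The same argument applied to (8c) shows that $\tilde A$ is Hurwitz. ∎

From now on, $D,L,E,\tilde A$ are the matrices associated with $K\in\mathcal K$.

**Lemma 2.** *Every $K\in\mathcal K$ satisfies $\|L\|_Y\le\|E\|_Y$ and*
$$e_K\ge c_0\|K-K^*\|_F^2,\qquad c_0:=\frac{\rho}{(1+\sqrt\kappa)^2}. \tag{9}$$
*All sublevel sets $\{K\in\mathcal K:e_K\le v\}$ are compact.*

*Proof.* Multiplying (8b) by $Y$ and taking traces gives a form of the usual cost difference identity (cf. [3], [7]):
$$\|L\|_Y^2-\|E\|_Y^2=\operatorname{tr}\big(D(FY+YF^\top)\big)\le0 .$$
Therefore $\sqrt\rho\,\|K-K^*\|_F\le\|E+L\|_F\le(1+\sqrt\kappa)\|E\|_F$, which is (9). Equation (8b) also yields
$$0\preceq D\preceq\int_0^\infty \mathrm e^{F^\top t}E^\top E\,\mathrm e^{Ft}\,dt. \tag{10}$$
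Thus $(K,D)$ is bounded on a sublevel set. Every limit point satisfies (8) with $D\succeq0$, so its gain lies in the same sublevel set by Lemma 1. ∎

The convergence rate will be determined by the growth coefficient
$$c_\infty:=\liminf_{K\in\mathcal K,\ \|K\|_F\to\infty}\frac{e_K}{\|K-K^*\|_F^2}. \tag{11}$$

**Lemma 3.** *The set $\mathcal K$ is unbounded, $e_K$ takes every positive value, and $c_0\le c_\infty\le\rho$. If $R=\rho I$ and $B\ne0$, then $c_\infty\le\rho/4$.*

*Proof.* Take any $E\in\mathbb R^{m\times n}$. Since $F$ is Hurwitz, the equation $F^\top D+DF-D\bar B\bar B^\top D+E^\top E=0$ has a solution $D\succeq0$. By (8b) and Lemma 1, both gains $K_\pm=K^*+R^{-1/2}(\bar B^\top D\pm E)$ are stabilizing and have Bellman error $\|E\|_F^2$.

Choose $E$ with $RE=\rho E$. Then $\|K_+-K_-\|_F=2\|E\|_F/\sqrt\rho$, so one of the two gains has distance at least $\|E\|_F/\sqrt\rho$ from $K^*$. Letting $\|E\|_F\to\infty$ and using (9) proves the first sentence.

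Now let $R=\rho I$ and $B\ne0$, and let $\Pi\succ0$ solve $F^\top\Pi+\Pi F=-I$. For $\Delta=2\tau\bar B^\top\Pi$ with $\tau>0$, we have $A_K^\top\Pi+\Pi A_K=-I-\Delta^\top\Delta/\tau$, so $K\in\mathcal K$. The matrix $Z=\Pi-D/\tau$ solves $A_K^\top Z+ZA_K+I=0$, and hence $0\preceq Z\preceq\Pi$. Multiplying this equation by $\Pi^{-1}$ and taking traces gives
$$4\tau\operatorname{tr}(\bar B^\top Z\bar B)=2\operatorname{tr}(ZF\Pi^{-1})+\operatorname{tr}(\Pi^{-1}).$$
The right side is bounded, so $\bar B^\top Z\to0$ as $\tau\to\infty$. Consequently $E/\tau=\bar B^\top(\Pi+Z)\to\bar B^\top\Pi\ne0$, and the quotient in (11) tends to $\rho/4$. ∎

The next lemma is the main estimate. It is uniform on $\mathcal K$, although $\tilde A$ may be arbitrarily large or close to instability.

**Lemma 4.** *For $K\in\mathcal K$, define $W$ and $V$ by*
$$\tilde A^\top W+W\tilde A+E^\top E=0,\qquad V=\bar B^\top W. \tag{12}$$
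*Then $\|V\|_Y\le(n+1)\|E\|_Y$.*

*Proof.* Let $\Gamma=(\mathrm i\omega I-\tilde A)^{-1}\bar B$. Applying (2) to (12) and to (8c) gives
$$V\Gamma+(V\Gamma)^{\mathsf H}=(E\Gamma)^{\mathsf H}E\Gamma=I-(I-L\Gamma)^{\mathsf H}(I-L\Gamma).$$
The second equality is the classical return difference identity. The matrix on the left therefore lies between $0$ and $I$. By (3) with $c=1/2$, the transfer matrix $\Phi(s)=V(sI-\tilde A)^{-1}\bar B$ satisfies $\|\Phi\|_\infty\le n$.

Since $F=\tilde A+\bar BL$, equations (8c) and (12) give
$$\tilde A^\top D+DF=-E^\top E,\qquad \tilde A^\top W+WF=-E^\top E+V^\top L .$$
Subtract them, solve the resulting Sylvester equation for $D-W$, and multiply by $\bar B^\top$. This yields
$$L-V=\int_0^\infty\phi(\tau)^\top L\,\mathrm e^{F\tau}\,d\tau, \tag{13}$$
where $\phi(\tau)=V\mathrm e^{\tilde A\tau}\bar B$ is the impulse response of $\Phi$.

Factor $-(FY+YF^\top)=\Theta\Theta^\top$. Then $\|X\|_Y$ is the $L^2(0,\infty)$ norm of $t\mapsto X\mathrm e^{Ft}\Theta$. With $h(t)=L\mathrm e^{Ft}\Theta$, equation (13) gives
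$$(L-V)\mathrm e^{Ft}\Theta=\int_0^\infty\phi(\tau)^\top h(t+\tau)\,d\tau .$$
The right side is the adjoint of convolution with $\phi$, applied to each column of $h$. This operator has norm at most $\|\Phi\|_\infty$. Hence $\|L-V\|_Y\le n\|L\|_Y$, and Lemma 2 completes the proof. ∎

## III. Gradient Flow of the Bellman Error

In this section, we bound the gradient from below and then analyze the flow. We test the gradient against the direction in which the residual $E$ is simply rescaled.

**Proposition 1.** *For $K\in\mathcal K$ and $V$ as in (12),*
$$\big\langle\nabla_Ke_K,\ R^{-1/2}(E+2V)\big\rangle=2e_K .$$

*Proof.* Differentiating (8a) gives
$$A_K^\top dD+dD\,A_K+d\Delta^\top E+E^\top d\Delta=0,$$
which determines $dD$ uniquely. Since $A_K=\tilde A-\bar BE$, equation (12) implies
$$A_K^\top W+WA_K=-E^\top E-E^\top V-V^\top E .$$
Thus $d\Delta=E+2V$ leads to $dD=2W$. It follows that $dE=d\Delta-\bar B^\top dD=E$ and $de_K=2\|E\|_F^2$. ∎

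**Theorem 1.** *Under Assumption 1, every $K\in\mathcal K$ satisfies*
$$\|\nabla_Ke_K\|_F^2\ge\mu\,e_K,\qquad \mu:=\frac{4\rho}{(2n+3)^2\kappa}. \tag{14}$$
*In particular, $K^*$ is the unique stationary point and the unique minimizer of $e_K$ on $\mathcal K$.*

*Proof.* Lemma 4 gives $\|E+2V\|_F\le(2n+3)\sqrt\kappa\,\|E\|_F$. By Proposition 1 and the Cauchy–Schwarz inequality,
$$2e_K\le(2n+3)\sqrt{\kappa e_K/\rho}\;\|\nabla_Ke_K\|_F .$$
This proves (14). By (9), $e_K$ vanishes only at $K^*$. ∎

**Remark 1.** Lemma 2 and Theorem 1 do not rely on the corresponding statements in [1], and they close two gaps in the arguments given there. The coercivity proof in [1] uses a bound $\|PBR^{-1}B^\top P\|_2\ge c\|P\|_2^2$ with $c>0$, which fails for general $P\succeq0$ when $\operatorname{rank}B<n$. The uniqueness proof infers $v=0$ from $v^\top Sv=0$ for a nonsingular symmetric $S$, which requires $S$ to be definite.

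Inequality (14) gives exponential decay relative to $e_{K_0}$. However, $e_{K_0}$ is unbounded near $\partial\mathcal K$, and $\mu$ decreases with $n$. To remove both effects, we follow the distance to $K^*$ directly. For $K\in\mathcal K\setminus\{K^*\}$, define
$$r=\|K-K^*\|_F,\quad q=\frac{e_K}{r^2},\quad \alpha=\frac{e_K}{r\|\nabla_Ke_K\|_F},\quad z=\frac{\langle\nabla_Ke_K,K-K^*\rangle}{r\|\nabla_Ke_K\|_F},$$
and $\theta=\alpha(2\alpha-z)$. These functions are continuous by Theorem 1, and $|z|\le1$.

If $e_K$ were a quadratic form in $K-K^*$, Euler's identity would give $\theta=0$. We measure the relevant deviations from that case by
$$\eta(v)=\max_{K\in\mathcal K:\ e_K=v}\ \max\{\theta,\ -\theta/q,\ 2\alpha z-1,\ c_\infty-q\}\ \ge0,\qquad v>0. \tag{15}$$
The next proof compares a gradient with its radial part along a semialgebraic curve. This technique is known from [17]–[19].

**Lemma 5.** *The function $\eta$ is bounded, and $J(v):=\int_v^\infty\eta(w)\,dw/w$ satisfies $J(0)<\infty$.*

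*Proof.* By Lemmas 2 and 3, the maximum in (15) is attained, and $\eta$ is bounded on compact subintervals of $(0,\infty)$. It is also semialgebraic. It suffices to show that $\eta(v)\to0$ as $v\to0$ and as $v\to\infty$, because by (1) the decay then follows a power law.

Choose a semialgebraic curve $K(v)$ of maximizers, and fix one of the two limits. Applying (1) to $K(v)-K^*$ gives
$$r=v^p(\|H\|_F+o(1)),\qquad vK'(v)=p\,(K(v)-K^*)+o(r).$$
Differentiating $e_{K(v)}=v$ gives $\langle\nabla_Ke_K,vK'(v)\rangle=e_K$. Dividing by $r\|\nabla_Ke_K\|_F$, we obtain $\alpha=pz+o(1)$. Therefore
$$\theta=p(2p-1)z^2+o(1),\qquad 2\alpha z-1=2pz^2-1+o(1). \tag{16}$$

If $v\to0$, then $K(v)\to K^*$ by (9). Near $K^*$, equation (8a) gives $D=O(r^2)$, so $e_K=\|\Delta\|_F^2+O(r^3)$. Hence $p=1/2$ and $\liminf q\ge\rho\ge c_\infty$.

If $v\to\infty$, then $p\le1/2$ by (9), and $p\ge0$ because $K(v)$ cannot tend to $K^*$. For $p=1/2$ we have $r\to\infty$, and so $\liminf q\ge c_\infty$. For $0\le p<1/2$ we have $q\to\infty$, while $\theta$ stays bounded.

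In each case, (16) shows that all four terms in (15) have a nonpositive upper limit. ∎

**Theorem 2.** *Let Assumption 1 hold, let $\beta>0$, and put $\lambda=2\beta c_\infty$. The gradient flow*
$$\dot K=-\beta\nabla_Ke_K,\qquad K(0)=K_0\in\mathcal K, \tag{17}$$
*has a unique solution, which stays in $\mathcal K$ for all $t\ge0$ and satisfies $e_{K(t)}\le \mathrm e^{-\beta\mu t}e_{K_0}$. Moreover, there is a constant $C$, depending only on $(A,B,Q,R)$, such that for all $t>0$,*
$$\mathrm e^{-\lambda t}\ \le\ \sup_{K_0\in\mathcal K\setminus\{K^*\}}\frac{\|K(t)-K^*\|_F}{\|K_0-K^*\|_F}\ \le\ C\,\mathrm e^{-\lambda t}, \tag{18}$$
*and every solution satisfies*
$$e_{K(t)}\le\frac{C\,\|K_0-K^*\|_F^2}{\mathrm e^{2\lambda t}-1}. \tag{19}$$
*The rate satisfies $2\beta\rho/(1+\sqrt\kappa)^2\le\lambda\le2\beta\rho$. If $R=\rho I$, $B\ne0$ and $F+F^\top\preceq0$, then $\lambda=\beta\rho/2$.*

*Proof.* The statements on the size of $\lambda$ follow from Lemma 3. The vector field is smooth and $\dot e_K=-\beta\|\nabla_Ke_K\|_F^2$. Hence the solution stays in a compact sublevel set and exists for all $t\ge0$.

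Assume $K_0\ne K^*$. By uniqueness, the solution never reaches $K^*$. Put
$$\nu=\beta\|\nabla_Ke_K\|_F^2/e_K .$$
Then $\nu\ge\beta\mu$ and $\frac d{dt}\log e_K=-\nu$, which proves the first estimate. Substituting the definitions gives
$$\frac d{dt}\log r=-\alpha z\nu=-2\beta q+\theta\nu,\qquad \frac d{dt}\log q=(2\alpha z-1)\nu . \tag{20}$$
The change of variables $w=e_{K(\tau)}$ gives
$$\int_0^t\eta(e_K)\,\nu\,d\tau=J(e_{K(t)})-J(e_{K_0})\le J(e_{K(t)}). \tag{21}$$

*Upper bounds.* By (15) and $\beta\le\nu/\mu$,
$$-2\beta q+\theta\nu\le-\lambda+(1+2/\mu)\,\eta(e_K)\,\nu . \tag{22}$$
Integration yields $r(t)\le C_1\mathrm e^{-\lambda t}r(0)$ with $C_1=\exp((1+2/\mu)J(0))$.

Since $2\alpha^2-\alpha\le\theta\le\sup\eta$, the function $\alpha$ is bounded on $\mathcal K\setminus\{K^*\}$ by some $\bar\alpha$. Thus
$$\frac d{dt}\frac1{e_K}=\frac{\beta}{\alpha^2r^2}\ge\frac{\beta\,\mathrm e^{2\lambda t}}{\bar\alpha^2C_1^2\,r(0)^2}.$$
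Integrating proves (19) with the constant $4c_\infty\bar\alpha^2C_1^2$.

*Lower bound.* Fix $T>0$, $v>0$ and $q_1>c_\infty$. By (11), there are initial gains with $q(0)\le q_1$ and arbitrarily large $r(0)$. As long as $e_{K(t)}\ge v$, equations (15), (20) and (21) give $q(t)\le q_2:=q_1\mathrm e^{J(v)}$. Since $\theta\ge-q\,\eta(e_K)$, they also give
$$r(t)\ge r(0)\exp\big(-q_2(2\beta t+J(v))\big).$$
If $r(0)$ is large enough, this bound and (9) prevent $e_K$ from reaching $v$ on $[0,T]$. The supremum in (18) at time $T$ is therefore at least $\exp(-q_2(2\beta T+J(v)))$. Letting $v\to\infty$ and $q_1\to c_\infty$ gives $\mathrm e^{-\lambda T}$. ∎

We next allow errors in the gradient. A global PL inequality and compact sublevel sets imply ISS in terms of the objective value, by the argument of [20]. Lemma 5 strengthens this to a linear estimate for the gain, with the exact rate $\lambda$.

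**Theorem 3.** *Under Assumption 1, there is a constant $C'$, depending only on $(A,B,Q,R)$, with the following property. Let $\beta>0$ and $K_0\in\mathcal K$, and let $U$ be measurable with $\|U(t)\|_F\le\bar u<\infty$. Then the solution of $\dot K=-\beta\nabla_Ke_K+U(t)$, $K(0)=K_0$, stays in $\mathcal K$ for all $t\ge0$, and*
$$\|K(t)-K^*\|_F\le C'\big(\mathrm e^{-\lambda t}\|K_0-K^*\|_F+\bar u/\beta\big).$$

*Proof.* Let $\bar v=4\bar u^2/(\beta^2\mu)$. Wherever $e_K\ge\bar v$, inequality (14) gives $\beta\|\nabla_Ke_K\|_F\ge2\bar u$, and hence $\dot e_K\le-\frac\beta2\|\nabla_Ke_K\|_F^2$ almost everywhere. So the solution remains in a compact sublevel set, and the set $\{e_K\le\bar v\}$ is forward invariant. In that set, (9) gives $r\le2\bar u/(\beta\sqrt{\mu c_0})$.

Before the solution enters that set, we have $\nu\le-2\frac d{dt}\log e_K$. The integral in (21) is then at most $2J(0)$. The disturbance adds at most $\bar u$ to $\dot r$, so (20) and (22) give
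$$\dot r\le\big(-\lambda+(1+2/\mu)\eta(e_K)\nu\big)r+\bar u .$$
Grönwall's inequality yields $r(t)\le C_1^2\big(\mathrm e^{-\lambda t}r(0)+\bar u/\lambda\big)$. Since $\lambda=2\beta c_\infty$, the two bounds prove the claim. ∎

**Remark 2.** By (18), the flow reaches a small distance $\epsilon$ from $K^*$ within time $\lambda^{-1}\log(C\|K_0-K^*\|_F/\epsilon)$, however small the stability margin of $K_0$ is. By (10), the cost gap $\operatorname{tr}(P_K-P^*)$ also obeys (19), with a different constant. For the gradient flow of the LQR cost, the scalar example in [7] has a bounded gradient at high gain. There, the time grows at least linearly with $|K_0|$, and a large constant disturbance causes divergence.

**Remark 3.** For the Newton flow $\dot\Delta=-E$, a uniform exponential estimate is elementary, because $\|L\|_Y\le\|E\|_Y$ makes $\|\Delta\|_Y^2$ a Lyapunov function. That argument does not apply to (17), whose vector field contains the solution of a second Lyapunov equation [1, Prop. 1].

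## IV. Examples and Sharpness

In this section, we evaluate the rate for the example of [1] and then show that the general bounds are sharp. That example has
$$A=\begin{bmatrix}-2&1\\0&-1\end{bmatrix},\quad B=\begin{bmatrix}1\\1\end{bmatrix},\quad Q=I,\quad R=2 .$$
In the orthonormal basis $(1,1)/\sqrt2$, $(1,-1)/\sqrt2$, solving (4) gives
$$F=\begin{bmatrix}-\sqrt2&-3/(2+\sqrt2)\\0&-2\end{bmatrix},$$
so $F+F^\top\prec0$. By Theorem 2, the best uniform rate is $\lambda=\beta$. The linearization at $K^*$ has the larger rate $2\beta R=4\beta$.

The remaining examples have $m=1$ and $R=1$. We use two observations.

First, by Lemma 1, $e_K$ as a function of $K-K^*$ depends only on $(F,B)$. Every Hurwitz $F$ arises from a problem with $Q\succ0$. Indeed, with $F^\top\Pi+\Pi F=-I$ and small $\epsilon>0$, take $P^*=\epsilon\Pi$, $A=F+BB^\top P^*$ and $Q=\epsilon I-P^*BB^\top P^*$. It is therefore enough to specify $(F,B)$.

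Second, let $T$ be symmetric with eigenvalues in $[\bar\kappa^{-1/2},1]$. The change of state $x\mapsto Tx$ multiplies $\Delta$, $L$ and $E$ from the right by $T^{-1}$. If $F+F^\top\preceq0$, the new system has $\kappa\le\bar\kappa$, as $Y=\bar\kappa T^2$ shows.

**Proposition 2.** *For every $\bar\kappa\ge1$, there is a problem satisfying Assumption 1 with $n=2$, $m=1$, $R=1$, $\kappa\le\bar\kappa$ and*
$$c_\infty\le\frac1{1+\bar\kappa}\le\frac{2}{(1+\sqrt{\bar\kappa})^2}.$$

*Proof.* For $\tau>0$ and $\gamma=\sqrt{\tau^2+2\tau}$, take
$$F=\begin{bmatrix}0&1\\-1&-1\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad D=\begin{bmatrix}\gamma(\gamma+\tau)&\tau\\\tau&\tau\end{bmatrix}\succeq0 .$$
Then $L=(\tau,\tau)$, and (8b) holds with $E=(-\gamma,\tau)$. So $\Delta=E+L$ defines a stabilizing gain. Let $T$ have eigenvalue $1$ on $(-1,1)$ and eigenvalue $\bar\kappa^{-1/2}$ on $(1,1)$. As $\tau\to\infty$,
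$$\|ET^{-1}\|_F^2/\tau^2\to2,\qquad \|\Delta T^{-1}\|_F^2/\tau^2\to2(1+\bar\kappa).\qquad∎$$

The PL constant, unlike the rate, must depend on the dimension. We show this with oscillators whose frequencies cluster on many different scales.

**Proposition 3.** *For every integer $M\ge1$ and every $\bar\kappa\ge1$, there is a problem satisfying Assumption 1 with $n=8M$, $m=1$, $R=1$ and $\kappa\le\bar\kappa$, and a gain $K\in\mathcal K$, such that*
$$\|\nabla_Ke_K\|_F^2<\frac{2304}{n^2\bar\kappa}\,e_K .$$

*Proof.* We first take $F$ skew-symmetric. Whenever $F-B\Delta$ is Hurwitz, we define $D$ by (8a) and put $e=\|E\|_F^2$. Damping is added in the last step.

*Step 1: a limit system.* Let $N=4M$, $0<\epsilon<1$ and $\omega_j=1+\epsilon^j$. Positive weights $y_1,\dots,y_N$, independent of $\epsilon$, will be chosen in Step 3. On $\mathbb C^N\cong\mathbb R^n$, define $(F,B)$ by
$$\dot x_j=\mathrm i\omega_jx_j-2\mathrm i\epsilon^jy_j^{-1/2}u,\qquad u\in\mathbb R .$$
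Give the row vector $\Delta$ coordinates $\delta\in\mathbb C^N$ through $\Delta x=\operatorname{Re}\sum_j\sqrt{y_j}\,\delta_jx_j$. Then $\|\Delta\|_F^2=\sum_jy_j|\delta_j|^2$. Let $a$ and $l=\delta-a$ be the coordinates of $E$ and $L$. We have
$$G_\delta(\omega):=\Delta(\mathrm i\omega I-F)^{-1}B=\sum_k\epsilon^k\Big(\frac{\delta_k}{\omega_k-\omega}+\frac{\bar\delta_k}{\omega_k+\omega}\Big).$$
At the $j$th scale, this becomes
$$G_\delta(1+\epsilon^j\xi)=\frac{\delta_j}{1-\xi}+S_j^\epsilon(\delta;\xi).$$
The remainder $S_j^\epsilon$ is real-linear in $\delta$. As $\epsilon\to0$, it tends to $S_j^0(\delta)=\sum_{k<j}\delta_k$, locally uniformly in $\xi\in\mathbb C\setminus\{0\}$.

Put $\psi_j=1+\sum_{k<j}\delta_k$, and suppose that
$$\operatorname{Im}(\bar\psi_j\delta_j)>0\qquad(j=1,\dots,N). \tag{23}$$
The limit of $1+G_\delta$ at scale $j$ vanishes at $\xi=1+\delta_j/\psi_j$, which lies in the upper half-plane. By Rouché's theorem, for small $\epsilon$ there is a nearby zero $\xi_j^\epsilon$. Then $\mathrm i(1+\epsilon^j\xi_j^\epsilon)$ is an eigenvalue of $F-B\Delta$ with negative real part. For small $\epsilon$, these $N$ eigenvalues and their conjugates are distinct. Hence $F-B\Delta$ is Hurwitz.

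By (2) and (8b), $|1+G_l(\omega)|^2=1+|G_a(\omega)|^2$ for real $\omega$. Comparing the double and simple poles at $\xi=1$ gives
$$|l_j|^2=|a_j|^2,\qquad \operatorname{Re}\big(\bar l_j(1+S_j^\epsilon(l;1))\big)=\operatorname{Re}\big(\bar a_jS_j^\epsilon(a;1)\big). \tag{24}$$
After substituting $l=\delta-a$, the terms quadratic in $a$ cancel. Thus (24) is a system of $2N$ real linear equations for $a$. Its coefficients are polynomials in $\delta$ of degree at most two, which converge as $\epsilon\to0$.

At $\epsilon=0$, the system is block triangular, with diagonal blocks
$$a_j\mapsto\big(-2\operatorname{Re}(\bar\delta_ja_j),\ -\operatorname{Re}(\bar\psi_ja_j)\big).$$
These blocks are invertible by (23). Therefore $E$ and its derivative with respect to $\Delta$ converge to those of the solution $E^0(\Delta)$ of the limit system. Put $e^0=\|E^0\|_F^2$.

*Step 2: explicit solutions of the limit system.* Let $\zeta=\mathrm e^{\mathrm i\pi/4}$, $p_0=0$ and $p_1,\dots,p_N>0$. Set
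$$w_j=p_{j-1}+p_j,\quad \varphi_j=\frac\pi2+2\sum_{k<j}\arctan p_k,\quad a_j=(-1)^j\zeta w_j,\quad l_j=w_j\mathrm e^{\mathrm i\varphi_j}.$$
Using $\mathrm e^{2\mathrm i\arctan p}=(\mathrm i-p)/(\mathrm i+p)$, induction gives
$$\sum_{k<j}a_k=(-1)^{j-1}\zeta p_{j-1},\qquad 1+\sum_{k<j}l_k=-(\mathrm i+p_{j-1})\mathrm e^{\mathrm i\varphi_j}.$$
Hence (24) holds at $\epsilon=0$, and both sides of its second equation equal $-w_jp_{j-1}$. With $\tau_j=\varphi_j-\pi/4$ and $\delta=a+l$, the same formulas give
$$\operatorname{Im}(\bar\psi_j\delta_j)=w_j\big(1+(-1)^j\cos\tau_j\big),\qquad \operatorname{Re}(\bar\zeta\delta_j)=w_j\chi_j,$$
where $\chi_j=(-1)^j+\cos\tau_j$.

We work at $p_1=\dots=p_N=1$. There $w_1=1$, $w_j=2$ for $j\ge2$, and $\tau_j=j\pi/2-\pi/4$, so (23) holds. Varying $p$ gives
$$\operatorname{Re}(\bar\zeta\,d\delta_j)=\chi_j\,dw_j-w_j\sin\tau_j\,d\varphi_j,\qquad d\varphi_j=\sum_{k<j}dp_k=\sum_{k<j,\ j-k\text{ odd}}dw_k . \tag{25}$$

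*Step 3: the weights and the gradient.* For $b=1,\dots,M$, let block $b$ consist of the indices $N-4b+1,\dots,N-4b+4$. Define $g\in\mathbb R^N$ to be $(0,-b,b,2b)$ on block $b$. Then $-g_kw_k\sin\tau_k=\sqrt2\,|g_k|$ for all $k$. Define the weights by
$$y_jw_j=g_j\chi_j+\sqrt2\sum_{k>j,\ k-j\text{ odd}}|g_k| . \tag{26}$$
With $t_b=b(b-1)/2$, the four values of (26) on block $b$ are
$$3\sqrt2(b+t_b),\quad \big(\tfrac3{\sqrt2}-1\big)b+\sqrt2t_b,\quad \big(\tfrac3{\sqrt2}-1\big)b+3\sqrt2t_b,\quad (2+\sqrt2)b+\sqrt2t_b .$$
Each is at least $b+\sqrt2t_b\ge b^2/\sqrt2$, and the first is at least $\sqrt2b^2$. Hence, on block $b$,
$$y_j\ge\frac{b^2}{2\sqrt2},\qquad y_jw_j^2\ge\sqrt2\,b^2 . \tag{27}$$

We claim that, at the chosen point,
$$de^0=2\sum_jg_j\operatorname{Re}(\bar\zeta\,d\delta_j). \tag{28}$$
Along variations of $p$, we have $de^0=2\sum_jy_jw_j\,dw_j$, and (28) follows from (25) and (26). These variations give $N$ independent tangent directions to the solution set of the limit system, with $da\in\zeta\mathbb R^N$.

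Since $a\in\zeta\mathbb R^N$, the linearized limit equations also hold for $dl=0$ and any $da\in\mathrm i\zeta\mathbb R^N$. On these $N$ further directions, both sides of (28) vanish. The solution set is locally a graph over $\delta$, so these $2N$ directions span its tangent space. This proves (28).

The gradient of $e^0$ therefore has coordinates $2\zeta g_j/y_j$. By (27),
$$\|\nabla e^0\|_F^2=4\sum_j\frac{g_j^2}{y_j}\le48\sqrt2\,M,\qquad e^0=\sum_jy_jw_j^2>\frac{4\sqrt2}3M^3 .$$
Thus $\|\nabla e^0\|_F^2<36M^{-2}e^0$. In addition,
$$\langle\nabla e^0,E^0\rangle=2\sum_j(-1)^jg_jw_j=4\sum_{b=1}^M(-b-b+2b)=0. \tag{29}$$

*Step 4: change of state and damping.* Let $T$ have eigenvalue $1$ on the vector $E^0$ at the chosen point, and eigenvalue $\bar\kappa^{-1/2}$ on its orthogonal complement. In the new state coordinates, the limit error is $\hat\Delta\mapsto\|E^0(\hat\Delta T)T^{-1}\|_F^2$.

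At the chosen point $E^0T^{-1}=E^0$, so the value is unchanged and the gradient is $(\nabla e^0)T$. By (29), this gradient equals $\bar\kappa^{-1/2}\nabla e^0$. The squared gradient norm divided by the error is therefore less than $36/(M^2\bar\kappa)=2304/(n^2\bar\kappa)$.

By Step 1, this strict inequality holds for some $\epsilon>0$. Fix that $\epsilon$. By continuity, the inequality and the stability of $F-B\Delta$ persist when $F$ is replaced by $F-\epsilon'I$ with small $\epsilon'>0$. This matrix is Hurwitz and has a negative definite symmetric part. The two observations before Proposition 2 now give the required LQR problem. ∎

## V. Conclusion

In this paper, we showed that the Bellman error of every stabilizable and detectable continuous-time LQR problem satisfies a global PL inequality, with a constant of optimal worst-case order. Its gradient flow is exponentially stable, uniformly over all stabilizing initial gains, and the best uniform rate is $2\beta c_\infty$. The flow also tolerates bounded additive gradient errors of any size. The PL constant and the bounds on the rate are explicit. The constants $C$ and $C'$ in Theorems 2 and 3 come from a semialgebraic argument, and bounding them explicitly remains open.
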